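\documentclass[runningheads,11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\cP}{\mathbf{P}}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\FPT}{\mathbf{FPT}}
\newcommand{\Wone}{\mathbf{W[1]}}

\begin{document}
\title{The Complexity of Extended Justified Representation with Small Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Extended Justified Representation with Small Utilities}
\institute{}
\maketitle

\begin{abstract}
We ask whether extended justified representation (EJR) can be satisfied efficiently when voters rate alternatives on a fixed scale. It can for approval ballots, and the known hardness results are stated for utilities that may grow with the election. First, we show that unless $\FPT=\Wone$, no polynomial-time rule satisfies EJR in committee elections with utilities in $\{0,2,3\}$. The same holds for $\{0,a,b\}$ whenever $0<a<b$ and $a$ does not divide $b$, and hence for every scale $\{0,1,\dots,U\}$ with $U\ge3$. Previously, only sequential rules had been excluded on such scales. Second, we obtain the same conclusion for participatory budgeting with cost utilities and costs in $\{2,3\}$, and we prove $\NP$-hardness for cost utilities with polynomially bounded costs. Third, we prove $\NP$-hardness for utilities in $\{0,4,5,6\}$ and polynomially bounded costs. All three results use small elections that imitate a single indivisible alternative of large utility. The scale $\{0,1,2\}$ remains open.

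\keywords{Multi-Winner Voting \and Participatory Budgeting \and Justified Representation \and Parameterized Complexity}
\end{abstract}

\section{Introduction}

Elections with several winners often let voters say more than yes or no, for instance by giving each candidate between zero and three stars. A standard test of whether the outcome is proportional is \emph{extended justified representation (EJR)}. It asks that whenever a group of voters could buy a bundle of alternatives with its share of the budget, some member receives at least the utility on which the group agrees for that bundle.

EJR was introduced for approval-based committee elections by Aziz et al.~\cite{aziz} and carried over to participatory budgeting with additive utilities by Peters et al.~\cite{peters}. The latter prove that an EJR outcome always exists. They also show that the polynomial-time Method of Equal Shares finds one for approval utilities, with arbitrary costs, and satisfies EJR \emph{up to one alternative} for all additive utilities. Neoh and Teh~\cite{neoh} recently obtained the corresponding guarantee for the stronger axiom of fully justified representation (FJR). Exact EJR is weakly $\NP$-hard, because a single voter can pose a Knapsack problem~\cite{peters}.

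Baharav, de Raaij, and Totschnig~\cite{baharav} asked what happens when the numbers are small. They prove that FJR is $\NP$-hard in committee elections with utilities in $\{0,\dots,5\}$. For EJR, they prove that on the scale $\{0,1,2,3\}$ every \emph{sequential} rule fails, where a sequential rule picks one alternative at a time without inspecting combinations of the remaining ones. They leave open whether another kind of algorithm, such as local search, could succeed. Boehmer et al.~\cite[Thm.~4.6]{boehmer} then showed that EJR is $\NP$-hard in committee elections with two positive utility values written in unary, which answers a question of Rey et al.~\cite{rey}. That statement does not fix the two values in advance. The scale printed on a ballot, however, stays the same as the election grows.
\begin{center}
\textbf{Question 1.} Does some polynomial-time rule satisfy EJR in committee elections\\ with a fixed utility scale such as $\{0,1,2,3\}$?
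\end{center}
A positive answer might seem likely. Small bundles can be enumerated, and for large bundles the Method of Equal Shares is off by only an additive constant.

A related gap concerns approval ballots in participatory budgeting. These are often read as \emph{cost utilities}, meaning that an approved project is worth its cost. Brill et al.~\cite[Sec.~3]{brill} show that EJR is weakly $\NP$-hard in this model and leave the existence of a pseudo-polynomial algorithm open.
\begin{center}
\textbf{Question 2.} Can EJR be satisfied efficiently for cost utilities when the costs are small?
\end{center}

Finally, Knapsack is easy when its values are bounded, whatever its weights are. The case of bounded utilities with general costs is also left open in~\cite{baharav}.
\begin{center}
\textbf{Question 3.} Is there a fixed utility scale on which EJR is $\NP$-hard in participatory budgeting?
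\end{center}

\subsection{Contributions}

In Section~\ref{sec:committee}, we answer \textbf{Question 1} in the negative, assuming $\FPT\ne\Wone$. The result holds for every fixed scale $\{0,a,b\}$ in which $0<a<b$ and $a$ does not divide $b$ (Theorem~\ref{thm:committee}). Under this assumption, the barrier of~\cite{baharav} for $\{0,1,2,3\}$ therefore extends from sequential rules to all polynomial-time rules. We also derive an explicit superpolynomial lower bound from the Exponential Time Hypothesis.

In Section~\ref{sec:cost}, we turn to \textbf{Question 2}. For cost utilities, no polynomial-time rule satisfies EJR with costs in $\{2,3\}$ unless $\FPT=\Wone$, or with polynomially bounded costs unless $\cP=\NP$ (Theorem~\ref{thm:cost}).

In Section~\ref{sec:np}, we answer \textbf{Question 3}: EJR is $\NP$-hard for utilities in $\{0,4,5,6\}$ and polynomially bounded costs (Theorem~\ref{thm:np}). Together with~\cite{boehmer}, this gives a hardness result for every EJR entry left open in the classification of~\cite{baharav}, as Table~\ref{tab:results} shows.

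\begin{table}[htbp]
\centering
\caption{Complexity of Finding an EJR Outcome}
\label{tab:results}
\setlength{\tabcolsep}{7pt}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\toprule
\textbf{Utilities \textbackslash{} Costs} & \textbf{Unit} & \textbf{Constant} & \textbf{Polynomial}\\
\midrule
$\{0,1\}$ & $\cP$ & $\cP$ & $\cP$ \cite{peters}\\
$\{0,1,2\}$ & open & open & open\\
$\{0,\dots,U\}$, $3\le U\le5$ & $\Wone$-hard (Thm.~\ref{thm:committee}) & $\Wone$-hard & $\Wone$-hard\\
$\{0,\dots,U\}$, fixed $U\ge6$ & $\Wone$-hard & $\Wone$-hard & $\NP$-hard (Thm.~\ref{thm:np})\\
Polynomial & $\NP$-hard \cite{boehmer} & $\NP$-hard & $\NP$-hard\\
\bottomrule
\end{tabular}
\end{table}

The three theorems share one reduction, given in Section~\ref{sec:locks}. It starts from an idea of Baharav et al.~\cite{baharav}, who give each voter a \emph{selfish} alternative of high utility. The voter's share of the budget must be spent on it unless the rest of the outcome compensates her in full. For EJR, this utility has to be comparable to that of a large bundle, so it cannot come from a fixed scale. Splitting the alternative into small pieces does not work, because partial compensation would then release part of the money. We instead tie up her share with an auxiliary election, which we call a \emph{lock}. It uses only small utilities, and yet partial compensation releases nothing.

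\section{Preliminaries}\label{sec:prelim}

Our notation follows \cite{baharav,peters}.

\subsection{Participatory Budgeting and EJR}

An instance has a set $N$ of $n$ voters, a set $C$ of alternatives with positive integer costs, and a positive integer budget $B$. Voter $i$ has a nonnegative integer utility $u_i(c)$ for each $c\in C$. Costs and utilities extend additively to sets. An outcome $W\subseteq C$ is \emph{feasible} if $\cost(W)\le B$, and a \emph{voting rule} maps each instance to a feasible outcome. In a \emph{committee election}, all costs equal $1$. An instance has \emph{cost utilities} if $u_i(c)\in\{0,\cost(c)\}$ for all $i$ and $c$.

The \emph{weight} of a set $S\subseteq N$ is its share of the budget, $w(S)=|S|\cdot B/n$.

\begin{definition}[\cite{aziz,peters}]
An outcome $W$ satisfies \emph{EJR} if
\[
\max_{i\in S}u_i(W)\ \ge\ \sum_{c\in T}\min_{i\in S}u_i(c)
\]
for every nonempty $S\subseteq N$ and every $T\subseteq C$ with $\cost(T)\le w(S)$.
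\end{definition}

In all instances that we construct, each alternative $c$ has a positive \emph{value} $\val(c)$, and $u_i(c)\in\{0,\val(c)\}$ for every voter $i$. Voter $i$ \emph{supports} $c$ if $u_i(c)=\val(c)$. We say that $S$ \emph{can demand} $T$ if every member of $S$ supports every alternative in $T$ and $\cost(T)\le w(S)$. We use only one consequence of EJR: if $S$ can demand $T$, then some member of $S$ has utility at least $\val(T)$. A \emph{bloc} is a set of voters with identical utilities.

\subsection{Complexity Assumptions}

All our reductions start from the following problem.
\begin{center}
\fbox{\parbox{0.9\textwidth}{\textsc{Clique}: Given a graph $G=(V,E)$ and an integer $d\geq 2$, does $G$ contain $d$ pairwise adjacent vertices?}}
\end{center}
\textsc{Clique} is $\NP$-complete~\cite{karp}. It is also $\Wone$-complete with parameter $d$~\cite{downey}, so an algorithm running in time $f(d)\cdot|V|^{O(1)}$, for any computable $f$, would imply $\FPT=\Wone$. We call a search problem $\NP$-hard if a polynomial-time algorithm for it would imply $\cP=\NP$, and $\Wone$-hard if it would imply $\FPT=\Wone$.

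Throughout, we write $\ell=\binom d2$. We may assume that $d$ exceeds any given constant, by adding vertices adjacent to all others and raising $d$ accordingly. By then adding isolated vertices, we may also assume that $|V|\ge2d+1$.

\section{EJR Hardness from Locks}\label{sec:locks}

A \emph{gadget} $L$ consists of the following data:
\begin{itemize}
\item a collection of \emph{inner blocs} with positive integer weights, whose sum we denote by $K_L$;
\item a set $C_L$ of alternatives, each with a value, a cost, and a list of the inner blocs supporting it;
\item a subset $F\subseteq C_L$, called the \emph{front}.
\end{itemize}
The \emph{threshold} of $L$ is $\val(F)$, and its \emph{size} is $K_L+\cost(C_L)+\val(C_L)$.

An instance \emph{contains $L$ with port $P$} if it includes these blocs and alternatives, $P$ is a set of further voters, and the following conditions hold. The inner blocs support exactly the alternatives listed for them. Within $C_L$, each voter in $P$ supports exactly $F$. No other voter supports anything in $C_L$. Voters in $P$ may also support alternatives outside $C_L$.

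The \emph{excess} of $L$ under an outcome $W$ is the integer $\cost(W\cap C_L)-K_L$. It is the amount spent on the gadget beyond the share of its inner blocs.

\begin{definition}\label{def:lock}
A gadget $L$ with front $F$ and threshold $\theta$ is a \emph{lock} if the following holds for every instance containing $L$ with a port $P$ and every outcome $W$ satisfying EJR.
\begin{description}
\item[(L1)] The excess of $L$ is nonnegative.
\item[(L2)] If the excess is zero, then $W\cap F=\emptyset$, and the voters $i\in P$ with $u_i(W)<\theta$ have total weight less than $1$.
\end{description}
\end{definition}

The simplest lock has no inner blocs and a single alternative, of cost $1$ and value $\theta$, which forms the front. Here (L1) is trivial, and (L2) holds because any port voters of total weight at least $1$ can demand that alternative. This is the selfish alternative of~\cite{baharav}. The following sections construct other locks. First, we show that any lock with a suitable threshold yields a reduction.

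\begin{lemma}\label{lem:reduction}
Let $(G,d)$ be an instance of \textsc{Clique}, let $a$ and $\gamma$ be positive integers, and let $L$ be a lock whose threshold $\theta$ satisfies
\[
a(\ell-1)<\theta<a\ell .
\]
In time polynomial in $|V|$, $a$, $\gamma$, and the size of $L$, we can construct an instance with $B\le n$ and the following properties.
\begin{enumerate}
\item Every alternative either is a copy of an alternative of $L$, or has value $a$ and cost $\gamma$.
\item Given any feasible EJR outcome, we can decide in polynomial time whether $G$ has a clique of size $d$.
\end{enumerate}
\end{lemma}

We encode $G$ as in the classical reduction from \textsc{Clique} to the balanced biclique problem~\cite{johnson}, with each vertex supporting the edges that avoid it. The vertices belong to a set of voters of weight slightly less than $2$. These voters need one unit of money for a lock. If $G$ has a clique, they need another unit to help buy its edges. An outcome that spends only one of these two units has to exhibit a clique. We take enough copies of the construction that the budget cannot provide both units in all of them.

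\begin{proof}
Put $D=|V|-d$ and $h=\gamma\ell-1$. Every voter will have weight $1/D$, so a bloc of integer weight $w$ consists of $wD$ voters. A \emph{district} has the following parts.
\begin{itemize}
\item For every edge of $G$, there is an \emph{edge alternative} of value $a$ and cost $\gamma$.
\item There is a set $P_0$ of $2D-1$ voters. For every vertex $v$, it contains a voter who supports the edge alternatives of all edges not incident to $v$. Its other $D-d-1$ voters support no edge alternative. This number is nonnegative because $|V|\ge2d+1$.
\item There are blocs $P_1,\dots,P_h$, each of weight $1$, that support all edge alternatives.
\item For every $j\in\{0,\dots,h\}$, there is a separate copy $L_j$ of $L$ with port $P_j$.
\end{itemize}
The instance is the disjoint union of $D$ districts, and voters support nothing beyond what is described above. Let $M=(h+1)K_L+h+2$ and set $B=DM-1$. Each district has $DM-1$ voters, so $n=DB$ and each voter indeed has weight $1/D$.

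Let $W$ be a feasible EJR outcome. We answer yes if, in some district, the selected edge alternatives are exactly the edges of a clique of size $d$. Such an answer is clearly correct. It remains to show that we answer yes whenever $G$ has a clique $Z$ of size $d$.

Since $\cost(W)<DM$, there is a district in which $W$ spends at most $M-1$. Let $s$ be the number of edge alternatives selected there, and let $z_j$ be the excess of $L_j$. Then
\begin{equation}\label{eq:district}
\gamma s+\sum_{j=0}^{h}z_j\ \le\ h+1\ =\ \gamma\ell,
\end{equation}
and every $z_j$ is nonnegative by (L1).

Suppose first that $s<\ell$. If some $z_j$ were zero, then by (L2) the voters in $P_j$ would receive utility only from edge alternatives. All of them would have utility at most $a(\ell-1)<\theta$. As $w(P_j)\ge1$, this contradicts (L2). Hence $z_j\ge1$ for all $j$, and \eqref{eq:district} forces $s=0$. Each voter in $P_0\cup\dots\cup P_h$ then receives utility from one front only, and so has utility at most $\theta<a\ell$. Now take the $D$ voters of the vertices outside $Z$, together with $P_1,\dots,P_h$. This group has weight $1+h=\gamma\ell$ and can demand the $\ell$ edges of $Z$, whose value is $a\ell$. This contradicts EJR.

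Therefore $s\ge\ell$, and \eqref{eq:district} gives $s=\ell$ and $z_0=0$. By (L2), the voters in $P_0$ receive utility only from edge alternatives, and at most $D-1$ of them have utility below $\theta$. These include the $D-d-1$ voters who support no edge alternative. They also include the voter of every endpoint of a selected edge, whose utility is at most $a(\ell-1)$. Thus the $\binom d2$ selected edges have at most $d$ endpoints in total, so they are the edges of a clique of size $d$. \qed
\end{proof}

\section{EJR for Committee Elections}\label{sec:committee}

\begin{theorem}\label{thm:committee}
Fix integers $0<a<b$ such that $a$ does not divide $b$. If some polynomial-time voting rule satisfies EJR on all committee elections with utilities in $\{0,a,b\}$, then $\FPT=\Wone$.
\end{theorem}

By Lemma~\ref{lem:reduction}, it suffices to build locks of large threshold from the values $a$ and $b$. We raise the threshold in small steps. The port shares a new front with blocs that are themselves ports of smaller locks. The step is smaller than the value of any alternative in the front, so an incomplete front releases the money of none of these blocs.

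\begin{lemma}\label{lem:step}
Let $L'$ be a lock with threshold $\theta'$. Let $F$ be a set of new alternatives with $\val(F)=\theta$ such that
\[
\theta-\val(c)<\theta'<\theta\qquad\text{for all }c\in F.
\]
Put $h=\cost(F)-1$. Let $L$ be the gadget with front $F$ that consists of $h$ blocs $H_1,\dots,H_h$ of weight $1$, each supporting $F$, and a separate copy of $L'$ with port $H_j$ for each $j$. Then $L$ is a lock with threshold $\theta$.
\end{lemma}

\begin{proof}
Consider an instance containing $L$ with port $P$, and an EJR outcome $W$. Let $z_j\ge0$ be the excess of the $j$th copy of $L'$. Since $K_L=h+hK_{L'}$, the excess of $L$ is
\[
z=\cost(W\cap F)-h+\sum_{j=1}^h z_j .
\]
If $F\subseteq W$, then $z\ge\cost(F)-h=1$.

Otherwise, $W$ omits some $c\in F$, so $\val(W\cap F)<\theta'$. If $z_j=0$, then by (L2) for $L'$ the bloc $H_j$ receives utility only from $F$, and hence has utility below $\theta'$. As $w(H_j)=1$, this contradicts (L2). Thus $z_j\ge1$ for all $j$, and $z\ge\cost(W\cap F)$.

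This proves (L1) and shows that $z=0$ implies $W\cap F=\emptyset$. In that case every $H_j$ has utility at most $\theta'<\theta$. If the voters in $P$ with utility below $\theta$ had weight at least $1$, they could demand $F$ together with $H_1,\dots,H_h$, and EJR would fail. This proves (L2). \qed
\end{proof}

\begin{example}
Let $(a,b)=(2,3)$ and let all costs be $1$. Start from a single alternative of value $3$, and apply Lemma~\ref{lem:step} with fronts of values $(2,2)$ and then $(2,3)$. The resulting lock has threshold $5$ and two inner blocs $H$ and $H'$ of weight $1$. The front $(2,3)$ is shared by the port and $H$, the pair $(2,2)$ is shared by $H$ and $H'$, and the remaining alternative of value $3$ is supported by $H'$ alone. The inner blocs can be satisfied with two seats only by selecting the pair $(2,2)$. So a port of weight $1$ needs a third seat even if it already receives utility $4$ from elsewhere.
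\end{example}

\begin{proof}[of Theorem~\ref{thm:committee}]
Let $r=b\bmod a$, so that $0<r<a$. Let $b=\theta_0<\theta_1<\cdots$ be the integers that are at least $b$ and congruent to $0$ or $r$ modulo $a$. Consecutive terms differ by $a-r$ or by $r$, and hence by less than $a$. Each $\theta_j$ is the value of a set $F_j$ of unit-cost alternatives, at most one of value $b$ and the rest of value $a$. For $j\ge1$, we therefore have
\[
\theta_j-\val(c)\le\theta_j-a<\theta_{j-1}<\theta_j\qquad\text{for all }c\in F_j .
\]
A single alternative of value $b$ is a lock with threshold $\theta_0$. By Lemma~\ref{lem:step} and induction, there is a lock with threshold $\theta_j$ for every $j$, with unit costs and values in $\{a,b\}$.

Now let $(G,d)$ be an instance of \textsc{Clique} with $\ell>b$. The number $a(\ell-1)+r$ equals $\theta_j$ for some $j\le2\ell$. Each of $F_0,\dots,F_j$ has at most $\ell$ alternatives, so each step uses fewer than $\ell$ copies of the previous lock. The lock with threshold $\theta_j$ thus has size $\ell^{O(\ell)}$ and can be written down in time $\ell^{O(\ell)}$.

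Lemma~\ref{lem:reduction}, with $\gamma=1$, produces a committee election with utilities in $\{0,a,b\}$ in time $\ell^{O(\ell)}\cdot|V|^{O(1)}$. Running a polynomial-time EJR rule on it decides \textsc{Clique} in time $\ell^{O(\ell)}\cdot|V|^{O(1)}$. Since $\ell$ depends only on $d$, we get $\FPT=\Wone$. \qed
\end{proof}

The construction also gives a quantitative bound. We use the fact that under the Exponential Time Hypothesis, $3$-colorability of a graph with $\nu$ vertices cannot be decided in time $2^{o(\nu)}$~\cite{ipz}.

\begin{corollary}
Fix $a$ and $b$ as in Theorem~\ref{thm:committee}. Under the Exponential Time Hypothesis, no voting rule satisfies EJR on all committee elections with utilities in $\{0,a,b\}$ and runs in time $\sigma^{o(\sqrt{\log\sigma/\log\log\sigma})}$ on elections of size $\sigma$.
\end{corollary}

\begin{proof}
We use the standard reduction from coloring to \textsc{Clique} (see~\cite{cygan}). Split the $\nu$ vertices into $d=\lceil(\nu/\log\nu)^{1/3}\rceil$ parts of nearly equal size. Let $G$ have a vertex for each proper $3$-coloring of each part, and join colorings of different parts if their union is proper. Then $G$ has $2^{O(\nu/d)}$ vertices, and it has a clique of size $d$ exactly if the original graph is $3$-colorable. Since $\ell\log\ell=O(d^2\log d)=O(\nu/d)$, the election above has size at most $\sigma$ for some $\sigma=2^{\Theta(\nu/d)}$. Moreover, $\sqrt{\log\sigma/\log\log\sigma}=\Theta(d)$. The rule would therefore decide $3$-colorability in time $2^{o(\nu)}$. \qed
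\end{proof}

\section{EJR for Cost Utilities}\label{sec:cost}

\begin{theorem}\label{thm:cost}
Consider instances with cost utilities and $B\le n$.
\begin{enumerate}
\item If some polynomial-time voting rule satisfies EJR on all such instances with costs in $\{2,3\}$, then $\FPT=\Wone$.
\item If some polynomial-time voting rule satisfies EJR on all such instances with costs at most $n$, then $\cP=\NP$.
\end{enumerate}
\end{theorem}

With cost utilities, a port of weight $1$ cannot afford a valuable alternative alone. We add a bloc that pays for the rest and has its own use for that money.

\begin{lemma}\label{lem:cost}
Let $F$ be a nonempty set of alternatives with $\val(c)=\cost(c)\ge2$ for all $c\in F$, and put $\theta=\val(F)$. Take one inner bloc of weight $\theta-1$ that supports $F$ and one further alternative $c^*$ of cost and value $\theta-1$. This gadget, with front $F$, is a lock.
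\end{lemma}

\begin{proof}
The inner bloc can demand $c^*$, and its utility equals the amount spent on the gadget. This proves (L1). No subset of $F$ costs exactly $\theta-1$, so at excess zero the only selected alternative of the gadget is $c^*$. The inner bloc then has utility below $\theta$. It can demand $F$ together with any port voters of total weight at least $1$, which proves (L2). \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:cost}]
We assume $\ell\ge3$ and apply Lemma~\ref{lem:reduction} with $a=\gamma=2$ and a lock of threshold $2\ell-1$.

For the first part, Lemma~\ref{lem:cost} with two alternatives of cost $2$ gives a lock with threshold $4$ and costs in $\{2,3\}$. Every integer $\theta\ge5$ is a sum of twos and threes, so Lemma~\ref{lem:step} leads from threshold $\theta-1$ to threshold $\theta$ using cost utilities and costs in $\{2,3\}$. After fewer than $2\ell$ steps, each using fewer than $2\ell$ copies, we reach threshold $2\ell-1$ with a lock of size $\ell^{O(\ell)}$. As before, a polynomial-time rule would give $\FPT=\Wone$.

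For the second part, apply Lemma~\ref{lem:cost} to a single alternative of cost $2\ell-1$. This lock has size $O(\ell)$, so the reduction takes polynomial time. All costs are at most $2\ell-1$, which is the number of blocs $P_1,\dots,P_h$ in a district and hence at most $n$. \qed
\end{proof}

\section{Strong NP-Hardness on a Fixed Scale}\label{sec:np}

The locks of Section~\ref{sec:committee} have size exponential in their threshold, which is why they give parameterized hardness. If costs may be chosen independently of utilities, polynomial size is enough.

\begin{theorem}\label{thm:np}
If some polynomial-time voting rule satisfies EJR on all instances in which the utilities lie in $\{0,4,5,6\}$ and the budget and all costs are at most $n$, then $\cP=\NP$.
\end{theorem}

We replace the tree of blocs by a path in which neighbors share bundles. Each bloc also has private alternatives, which entitle it to nearly the value of its shared bundles. These are slightly overpriced, so an outcome of excess zero cannot use them. Such an outcome must then make the same all-or-nothing choice along the entire path.

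\begin{lemma}\label{lem:path}
For every integer $Q\ge2$, there is a lock with threshold $4Q+2$, values in $\{4,5,6\}$, costs at most $9Q$, and size $O(Q^3)$. It can be constructed in time polynomial in $Q$.
\end{lemma}

\begin{proof}
\emph{Construction.} The inner blocs are $Y_1,\dots,Y_Q$ and $X_2,\dots,X_Q$, with
\[
w(Y_q)=4Qq+Q\qquad\text{and}\qquad w(X_q)=2Qq .
\]
For each $q\in\{1,\dots,Q\}$, there are the following alternatives.
\begin{itemize}
\item A set $A_q$ of $q$ alternatives is supported by $Y_q$ and, if $q\ge2$, by $X_q$. One \emph{special} alternative in $A_q$ has value $5$, and the others have value $4$.
\item A set $F_q$ of $q$ alternatives is supported by $Y_q$ and, if $q<Q$, by $X_{q+1}$. One special alternative in $F_q$ has value $6$, and the others have value $4$.
\item There are $q$ \emph{private} alternatives supported only by $Y_q$ and, if $q\ge2$, another $q-1$ supported only by $X_q$. All of them have value $4$.
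\end{itemize}
The front is $F_Q$, which has value $4Q+2$. The cost of an alternative is the sum of three terms: $4Q$ if a $Y$-bloc supports it, $2Q$ if an $X$-bloc supports it, and the following surcharge.
\begin{center}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{ccccc}
\toprule
private & special in $A_q$ & special in $F_q$, $q<Q$ & special in $F_Q$ & all others\\
\midrule
$1$ & $Q$ & $3Q$ & $Q+1$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
The bounds on costs and size are immediate.

\smallskip
\emph{Demands.} Let $W$ be an EJR outcome of an instance containing this gadget, and write $u(Y_q)$ and $u(X_q)$ for the utilities of the blocs. Each bloc can demand its private alternatives, because $q(4Q+1)\le w(Y_q)$ and $(q-1)(2Q+1)\le w(X_q)$. Hence
\begin{equation}\label{eq:private}
u(Y_q)\ge4q\qquad\text{and}\qquad u(X_q)\ge4(q-1).
\end{equation}
Next, $\cost(A_1)=5Q=w(Y_1)$, and $\cost(A_q)=6Qq+Q=w(Y_q)+w(X_q)$ for $q\ge2$. Thus
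\begin{equation}\label{eq:A}
u(Y_q)\ge4q+1,\qquad\text{or}\qquad q\ge2\ \text{ and }\ u(X_q)\ge4q+1 .
\end{equation}
Finally, for $q<Q$ we have $\cost(F_q)=6Qq+3Q=w(Y_q)+w(X_{q+1})$, so
\begin{equation}\label{eq:F}
u(Y_q)\ge4q+2\qquad\text{or}\qquad u(X_{q+1})\ge4q+2 .
\end{equation}

\emph{The excess.} Let $y_q$ and $x_q$ be the numbers of alternatives in $W$ supported by $Y_q$ and by $X_q$. Let $\alpha_q,\varphi_q\in\{0,1\}$ indicate whether $W$ contains the special alternative of $A_q$ and of $F_q$, respectively. Let $\pi$ be the number of private alternatives in $W$. Then
\[
u(Y_q)=4y_q+\alpha_q+2\varphi_q\qquad\text{and}\qquad u(X_q)=4x_q+\alpha_q+2\varphi_{q-1}.
\]
The indicator terms add at most $3$, so \eqref{eq:private} gives $y_q\ge q$ and $x_q\ge q-1$. Define
\[
t_q=y_q-q\ge0,\qquad s_q=x_q+\varphi_{q-1}-q\ge-1,\qquad g_q=\alpha_q+\varphi_q-1\ge-1,
\]
with the convention $s_1=0$. The amount spent on the gadget is
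\[
4Q\sum_{q=1}^Qy_q+2Q\sum_{q=2}^Qx_q+Q\sum_{q=1}^Q\alpha_q+3Q\sum_{q=1}^{Q-1}\varphi_q+(Q+1)\varphi_Q+\pi .
\]
Subtracting the weights of the inner blocs, we find that the excess is
\begin{equation}\label{eq:excess}
z=Q\sum_{q=1}^Q(4t_q+2s_q+g_q)+\varphi_Q+\pi .
\end{equation}

\emph{Proof of (L1).} We offset the negative terms in \eqref{eq:excess} against positive ones. Write $s_q=s_q^+-s_q^-$, where $s_q^+=\max\{s_q,0\}$.

Suppose that $s_{q+1}=-1$ for some $q<Q$. Then $x_{q+1}=q$ and $\varphi_q=0$, so $u(X_{q+1})\le4q+1$. By \eqref{eq:F}, $4y_q+\alpha_q\ge4q+2$, which means $t_q\ge1$. We conclude that
\begin{equation}\label{eq:s}
s_{q+1}^-\le t_q\qquad\text{for all }q<Q.
\end{equation}
Suppose next that $g_q=-1$, that is, $\alpha_q=\varphi_q=0$. By \eqref{eq:A}, either $4y_q\ge4q+1$, or $q\ge2$ and $4x_q+2\varphi_{q-1}\ge4q+1$. In the first case $t_q\ge1$, and in the second case $s_q\ge1$. Hence
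\begin{equation}\label{eq:g}
g_q\ge-t_q-s_q^+\qquad\text{for all }q.
\end{equation}
Substituting \eqref{eq:s} and \eqref{eq:g} into \eqref{eq:excess} gives
\begin{equation}\label{eq:lower}
z\ \ge\ Q\sum_{q=1}^Q(t_q+s_q^+)+\varphi_Q+\pi\ \ge\ 0 .
\end{equation}

\emph{Proof of (L2).} Suppose that $z=0$. By \eqref{eq:lower} and \eqref{eq:s}, we have $\pi=\varphi_Q=0$ and $t_q=s_q=0$ for all $q$. Let $f_q=|W\cap F_q|$. For $q<Q$, the equations $t_{q+1}=0$ and $s_{q+1}=0$ now read
\[
|W\cap A_{q+1}|+f_{q+1}=q+1\qquad\text{and}\qquad|W\cap A_{q+1}|+f_q+\varphi_q=q+1 .
\]
Therefore $f_{q+1}=f_q+\varphi_q$.

We claim that $f_q\in\{0,q\}$ for all $q$. This holds for $q=1$ because $|F_1|=1$. If $f_q=0$, then $\varphi_q=0$ and so $f_{q+1}=0$. If $f_q=q$, then $F_q\subseteq W$, so $\varphi_q=1$ and $f_{q+1}=q+1$. This proves the claim.

Since $\varphi_Q=0$, we must have $f_Q=0$, so $W$ contains no alternative of the front. Moreover, $u(Y_Q)=4Q+\alpha_Q<4Q+2$ and $\cost(F_Q)=4Q^2+Q+1=w(Y_Q)+1$. If the port voters with utility below $4Q+2$ had weight at least $1$, they could demand $F_Q$ together with $Y_Q$, and EJR would fail. \qed
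\end{proof}

\begin{proof}[of Theorem~\ref{thm:np}]
Let $(G,d)$ be an instance of \textsc{Clique} with $\ell\ge3$, and take the lock of Lemma~\ref{lem:path} with $Q=\ell-1$. Its threshold $4\ell-2$ lies strictly between $4(\ell-1)$ and $4\ell$. Lemma~\ref{lem:reduction}, with $a=4$ and $\gamma=1$, constructs in polynomial time an instance with utilities in $\{0,4,5,6\}$. Every cost is at most $9Q=w(Y_2)\le B\le n$. Any feasible EJR outcome of this instance lets us decide whether $G$ has a clique of size $d$. \qed
\end{proof}

\section{Discussion}

Assuming $\FPT\ne\Wone$, a ballot with the four grades $0,1,2,3$ already rules out exact EJR for every polynomial-time rule, and so does an approval ballot with cost utilities and the two prices $2$ and $3$. This supports the use of guarantees up to one alternative~\cite{neoh,peters}, since some relaxation is needed even when utilities and costs are both very small.

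Two questions remain. First, Theorem~\ref{thm:committee} assumes $\FPT\ne\Wone$, which is a stronger assumption than $\cP\ne\NP$. We have not proved $\NP$-hardness for committee elections on a fixed scale. By Lemma~\ref{lem:reduction}, it would follow from a polynomial-time construction of unit-cost locks on such a scale. A quasi-polynomial algorithm would also be consistent with our results.

Second, our results do not cover scales in which each positive value divides the next, such as $\{0,1,2\}$. On these scales, Lemma~\ref{lem:step} cannot raise a threshold beyond the largest value $b$: a bundle worth more than $b$ is still worth at least $b$ after its least valuable alternative is removed. We do not know whether EJR is tractable there.

\end{document}
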